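\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,times}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ACE}{\textsc{ACE}\xspace}
\newcommand{\emax}{\varepsilon_{\max}}
\newcommand{\emin}{\varepsilon_{\min}}
\newcommand{\TopK}{T_k^\star}
\newcommand{\thresh}{t^\star}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Conf}{\mathcal{E}}

\title{Top-$k$ from Two Intervals:\\ A Short Analysis of Adaptive Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheap confidence intervals can reduce the number of exact evaluations needed to find the $k$ best items. \citet{oett} bounds the exact evaluations of his algorithm \ACE by $m(4\emax)$ and gives a conditional lower bound of $\Omega(m(\emax))$. Here $\emax$ is the largest interval radius, and $m(\eta)$ counts the items within $\eta$ of the $k$-th largest value. We give shorter proofs of both bounds, neither of which needs a lemma. The upper bound holds because the two intervals that \ACE compares overlap and one of them contains the $k$-th largest value. The lower bound comes from changing one value at a time in a single instance. The same arguments settle the question of the gap between the radii $\emax$ and $4\emax$: the best radius achievable by any algorithm is $2\emax$.
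\end{abstract}

\section{Introduction}

Choosing the $k$ best of $n$ candidates seldom requires an exact score for each of them. Rough estimates settle most cases, and exact evaluation can be kept for candidates near the cutoff. \citet{oett} models this with two sources of information:
\begin{itemize}
\item a \emph{weak oracle}, whose noisy samples give a confidence interval for every item;
\item a \emph{strong oracle}, which reveals one exact value per call and whose calls are the cost.
\end{itemize}
His main theorem says that, when the intervals are valid, the adaptive algorithm \ACE finds the top-$k$ set with at most $m(4\emax)$ strong calls. It is paired with a worst-case lower bound of $\Omega(m(\emax))$.

The original upper bound goes through an \emph{ambiguous set}, defined from order statistics of the initial endpoints. A lemma locates these order statistics and then bounds the values of ambiguous items from both sides. One also needs that the adaptive queries never leave the initial ambiguous set, a step asserted there without an argument. The original lower bound uses a packing of instances indexed by $k$-subsets. This suggests a question:
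\begin{quote}
\emph{Can the upper bound be read off a single round of the algorithm, and the lower bound off a single instance?}
\end{quote}

\paragraph{Our contributions.} We show that both can.
\begin{enumerate}
\item We prove the lower bound by moving one value at a time (Theorem~\ref{thm:lower}). The proof covers randomized algorithms, gives the explicit constant $1-2\delta$, and applies to a class of interval families that includes the original hard family.
\item We prove the guarantee for \ACE, with the same constant, by looking only at the two intervals it is currently comparing (Theorem~\ref{thm:ace}). The ambiguous set, its size bound and its invariance all drop out.
\item With no further work, the proof gives $m(2\emax)$ for a simpler query rule (Corollary~\ref{cor:two}). The factor $2$ is optimal among all algorithms, and $4$ is optimal for \ACE (Section~\ref{sec:discussion}).
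\end{enumerate}

\section{Related Work}

The model, the algorithm \ACE and the two bounds we reprove are due to \citet{oett}. We know of no other proof of the near-tie bound for \ACE. Our proofs combine familiar ideas from three areas.

Selection from intervals that can be resolved at a cost goes back to \citet{kahan} and was developed by \citet{khanna} and \citet{feder}. Querying an interval that is sure to contain the $k$-th value is an established idea in this area, and \citet{kriegel} use it for nearest-neighbor search. Recently, \citet{sui} studied top-$k$ certification for tail-risk scores. Up to reversing the order, their algorithm uses the tie-aware stopping test adopted below and the choice of item made in Corollary~\ref{cor:two}. Their general cost bound for it is the cost of evaluating everything. We claim neither rule as new.

In bandit identification, LUCB \citep{lucb} and UGapE \citep{ugape} also compare two critical arms. Their analyses show that, before stopping, a critical arm has a small gap relative to its confidence width. Our upper bound follows this pattern. It is especially short because \ACE ranks by upper endpoints, which determines in advance which of the two intervals contains the threshold.

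In decision-tree complexity, \citet{nisan} bounds randomized query complexity from below by (block) sensitivity. Inequality~\eqref{eq:sens} below is his argument, applied to top-$k$ membership.

\section{Problem Setting}

Let $D$ be a set of $n$ items with unknown values $v:D\to[0,1]$, and let $1\le k<n$. Items are ranked by value, and a fixed index order resolves ties. We write $\TopK$ for the first $k$ items and $\thresh=v_{(k)}$, where the subscript $(r)$ selects the $r$-th largest entry. The \emph{near-tie mass} is
\[
m(\eta)=\bigl|\{x\in D: |v(x)-\thresh|\le\eta\}\bigr|.
\]

\paragraph{Intervals and strong calls.}
The weak phase supplies an interval $I(x)=[L(x),U(x)]$ for each item. The smallest and largest half-widths of these initial intervals are $\emin$ and $\emax$. An instance $v$ is \emph{consistent} with the intervals if $v(x)\in I(x)$ for all $x$. The event $\Conf$ that the true instance is consistent has probability at least $1-\delta$; nothing else about the weak phase matters. A strong call on $x$ returns $v(x)$.

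\paragraph{Correctness.}
A $(\delta,k)$-PAC algorithm outputs $\TopK$ with probability at least $1-\delta$. As in \citet{oett}, the lower bound is \emph{conditional}: the weak evidence is held fixed, and the guarantee is required on every consistent instance.

\paragraph{Ties.}
Each of $L(x)$, $v(x)$ and $U(x)$ belongs to an item $x$. The order $\prec$ compares such numbers by size and, when they are equal, by the index order of their items. Thus $\TopK$ consists of the items with the $k$ largest values under $\prec$.

\section{A Lower Bound on Strong Oracle Calls}

We put every item that can sit at a chosen threshold exactly there, and every other item as far from it as possible. Each item at the threshold can then change the answer on its own.

\begin{theorem}\label{thm:lower}
Let $\delta<1/2$. Fix intervals $I(x)\subseteq[0,1]$ and a number $\tau$, not an endpoint, with $L_{(k)}<\tau<U_{(k+1)}$. Let $M=\{x:\tau\in I(x)\}$. There is a consistent instance, with $m(\eta)=|M|$ for all $0\le\eta\le2\emin$, on which every $(\delta,k)$-PAC algorithm makes at least $(1-2\delta)|M|$ strong calls in expectation. If $\emin\ge\emax/2$, this bound equals $(1-2\delta)\,m(\emax)$.
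\end{theorem}

\begin{proof}
Set $v=\tau$ on $M$. Give every other item its endpoint farther from $\tau$, which is more than $2\emin$ away. Fewer than $k$ intervals lie wholly above $\tau$, and more than $k$ reach above $\tau$. Hence $\thresh=\tau$, the formula for $m(\eta)$ holds, and $M$ has items both inside and outside the top-$k$ set $T$ of $v$.

Fix $x\in M$. Obtain $v'$ from $v$ by moving $x$ to $L(x)$ if $x\in T$, and to $U(x)$ otherwise. Then $x$ passes an item of $M$ on the other side of the cutoff, so $T$ is the wrong answer for $v'$. With the same random bits, a run on $v$ that never queries $x$ is also a run on $v'$. Therefore
\begin{equation}\label{eq:sens}
\Prb_v(x\text{ is queried})\;\ge\;\Prb_v(\text{output }T)-\Prb_{v'}(\text{output }T)\;\ge\;1-2\delta .
\end{equation}
Sum over $x\in M$.
\end{proof}

The hard family of \citet{oett} consists of any number $s>k$ of copies of $[\xi-\emax,\xi+\emax]$, together with intervals of radius $\emax/2$ lying wholly below them. Taking $\tau=\xi$ gives $m(\emax)=s$ and recovers his $\Omega(m(\emax))$ bound. A deterministic algorithm with error below $1$ never errs in the conditional model, so it needs all $s$ calls.

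\section{Adaptive Certification}

Algorithm~\ref{alg:ace} is the strong phase of \ACE. Its comparisons of endpoints use $\prec$; the purely numerical stopping test is covered after the proof.

\begin{algorithm}[ht]
\caption{\ACE \citep{oett}, after the weak phase}\label{alg:ace}
\DontPrintSemicolon
\KwIn{$k$ and intervals $I(x)=[L(x),U(x)]$ for $x\in D$}
\While{true}{
$S\gets$ the $k$ items with largest $U$\;
$i\gets$ the item of $S$ with smallest $L$\;
$j\gets$ the item outside $S$ with largest $U$\;
\lIf{$L(i)\succ U(j)$}{\Return $S$}
$x\gets$ whichever of $i,j$ has the longer interval (either, if equal)\;\label{line:choice}
make a strong call on $x$ and set $L(x)=U(x)=v(x)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:ace}
On $\Conf$, and hence with probability at least $1-\delta$, \ACE returns $\TopK$ after at most $m(4\emax)$ strong calls.
\end{theorem}

\begin{proof}
On $\Conf$, every current interval contains its item's value and has length at most $2\emax$. In a round that does not stop,
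\begin{equation}\label{eq:overlap}
L(i)\prec U(j)\prec U(i),
\end{equation}
so $I(i)$ meets $I(j)$ and is not a point. Moreover $\thresh\in I(i)$, because the $k$ items of $S$ have value at least $L(i)$, while the $n-k+1$ items of $(D\setminus S)\cup\{i\}$ have value at most $U(i)$.

Thus $I(i)\cup I(j)$ is an interval of length at most $4\emax$ that contains both $\thresh$ and the queried value. The queried item is new, since its interval is at least as long as $I(i)$ and so is not a point. Hence there are at most $m(4\emax)$ calls.

When the algorithm stops, $v(x)\succeq L(i)\succ U(j)\succeq v(y)$ for all $x\in S$ and $y\notin S$, so $S=\TopK$.
\end{proof}

The original pseudocode writes the stopping test as $L(i)\ge U(j)$. With that test and arbitrary tie-breaking, \eqref{eq:overlap} reads $L(i)<U(j)\le U(i)$, and the count is unchanged. The last line of the proof holds with $\ge$, so the output consists of $k$ largest values and equals $\TopK$ whenever $v_{(k)}>v_{(k+1)}$. The order $\prec$ is needed only to respect the index order when $v_{(k)}=v_{(k+1)}$.

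The proof also shows that there is never a need to query $j$.

\begin{corollary}\label{cor:two}
If line~\ref{line:choice} is replaced by $x\gets i$, then on $\Conf$ the algorithm returns $\TopK$ after at most $m(2\emax)$ strong calls.
\end{corollary}

\begin{proof}
As above, in each round that does not stop, $I(i)$ is not a point and contains $\thresh$. So each call is on a new item with value within $2\emax$ of $\thresh$. The stopping test is unchanged.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proofs are complete at this point. We add some remarks on sharpness and on the scope of the lower bound. In the examples, $k=1$, $\delta<1/2$ and $0<\gamma<\varepsilon=\emax<1/4$.

\paragraph{The best radius.}
\citet{oett} asks whether the gap between $m(\emax)$ and $m(4\emax)$ can be closed. When all radii are equal, Theorem~\ref{thm:lower} gives $(1-2\delta)\,m(2\emax)$, matching Corollary~\ref{cor:two}. Moreover, no algorithm can guarantee $O(m(c\,\emax))$ calls for a constant $c<2$. Give every item the interval $[0,2\varepsilon]$, and let $x_1$ have value $2\varepsilon-\gamma$ and all others value $0$. Raising any other item to $2\varepsilon$ changes the answer, so \eqref{eq:sens} forces $(1-2\delta)(n-1)$ expected calls. Yet $m(c\varepsilon)=1$ for small $\gamma$.

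For \ACE itself, the factor $4$ cannot be lowered. In the same example, change $I(x_1)$ to $[2\varepsilon-\gamma,4\varepsilon-2\gamma]$ and $v(x_1)$ to $4\varepsilon-2\gamma$. Then $i=x_1$ in every round, and every other unqueried interval overlaps $I(x_1)$ and is longer. So \ACE makes $n-1$ calls, although $m(c\varepsilon)=1$ for any $c<4$ and small $\gamma$.

\paragraph{Which intervals are hard.}
The wording of the original lower bound could be read as covering every interval family, although its proof chooses a particular one. That reading is false, so Theorem~\ref{thm:lower} must place some condition on the intervals. Take two copies of $[\frac12,\frac12+\frac\varepsilon2]$, one interval $[0,2\varepsilon]$, and $n-3$ copies of the point $\frac12-\frac\varepsilon2$. Two calls always suffice, but every consistent instance has $m(\varepsilon)\ge n-1$.

\paragraph{Ties and further weak samples.}
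The ties in the hard instance are only a convenience. If the values on $M$ are made distinct and sufficiently close to $\tau$, the proof of \eqref{eq:sens} is unchanged, and $m(\eta)=|M|$ still holds for any fixed $\eta\in(0,2\emin]$.

The bound $(1-2\delta)|M|$ also holds if the algorithm may interleave up to $B$ weak samples with its strong calls, with its error probability taken over those samples too. Let a sample of an item be a Bernoulli variable whose mean is the item's value, and form $v'$ by moving $x$ only a small distance $\gamma$. The two runs can be coupled so that a weak sample separates them with probability at most $B\gamma$. This subtracts $B\gamma$ from the bound in \eqref{eq:sens}, and we let $\gamma\to0$.

\section{Conclusion and Future Work}

The guarantee for \ACE follows from two overlapping intervals, one of which contains the threshold. The lower bound follows from one instance in which every near-tie can change the answer. The same two observations identify $2\emax$ as the optimal radius. Since the rule of Corollary~\ref{cor:two} pays only for intervals that contain $\thresh$, a natural next problem is to allocate a fixed weak budget so that few such intervals remain.

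\begin{thebibliography}{9}

\bibitem[Feder et~al.(2003)]{feder}
T.~Feder, R.~Motwani, R.~Panigrahy, C.~Olston, and J.~Widom.
Computing the median with uncertainty.
\emph{SIAM Journal on Computing}, 32(2), 2003.

\bibitem[Gabillon et~al.(2012)]{ugape}
V.~Gabillon, M.~Ghavamzadeh, and A.~Lazaric.
Best arm identification: A unified approach to fixed budget and fixed confidence.
In \emph{NIPS}, 2012.

\bibitem[Kahan(1991)]{kahan}
S.~Kahan.
A model for data in motion.
In \emph{STOC}, 1991.

\bibitem[Kalyanakrishnan et~al.(2012)]{lucb}
S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone.
PAC subset selection in stochastic multi-armed bandits.
In \emph{ICML}, 2012.

\bibitem[Khanna and Tan(2001)]{khanna}
S.~Khanna and W.-C. Tan.
On computing functions with uncertainty.
In \emph{PODS}, 2001.

\bibitem[Kriegel et~al.(2007)]{kriegel}
H.-P. Kriegel, P.~Kr\"oger, P.~Kunath, and M.~Renz.
Generalizing the optimality of multi-step $k$-nearest neighbor query processing.
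In \emph{SSTD}, 2007.

\bibitem[Nisan(1991)]{nisan}
N.~Nisan.
CREW PRAMs and decision trees.
\emph{SIAM Journal on Computing}, 20(6), 1991.

\bibitem[Oettershagen(2026)]{oett}
L.~Oettershagen.
Top-$k$ on a budget: Adaptive ranking with weak and strong oracles.
arXiv:2601.20989, 2026.

\bibitem[Sui and Tang(2026)]{sui}
Y.~Sui and Y.~Tang.
Certify the decision, not every score: Exact top-$k$ selection from few evaluations.
arXiv:2610.14996, 2026.

\end{thebibliography}

\end{document}
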